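\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tl}{\tilde{\lambda}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\begin{center}
{\large\bf A short convergence proof of the indefinite linearized augmented Lagrangian method for linear inequality constraints}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip\hrule\medskip
{\small\noindent{\bf Abstract.}
The linearized augmented Lagrangian method for convex programs with linear inequality constraints still converges when its proximal parameter is multiplied by a factor $\tau\in(0.75,1)$, although the proximal term may then be indefinite. This was proved by He, Xu and Yuan. We give a simpler proof of their theorem for the whole parameter range. The indefinite term is handled by one use of the nonexpansiveness of the proximity operator and one completion of a square, which produces the constant $3/4$. No matrix is split, no cross term is estimated, and no auxiliary parameter is introduced. The same inequality gives the ergodic $\mathcal{O}(1/N)$ rate and the known step-size bound $4/3$ for the Chambolle--Pock method.\par}
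\medskip\hrule

\section{Introduction}

We consider the convex program
\begin{equation}\label{problem}
\min\{\theta(x)\mid Ax\ge b,\ x\in\mathcal X\}.
\end{equation}
Here $\theta:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, $\mathcal X$ is a closed convex set that meets $\dom\theta$, $A\in\R^{m\times n}$ and $b\in\R^m$. We write $\rho(\cdot)$ for the spectral radius and $[\cdot]_+$ for the projection onto $\R^m_+$.

The augmented Lagrangian method (ALM) \cite{Hestenes,Powell}, with penalty parameter $\beta>0$, requires a difficult minimization at each iteration. Linearization replaces it by a proximal step with a parameter $r$, classically subject to $r>\beta\rho(A^TA)$. For equality constraints, He, Ma and Yuan \cite{HMY1} showed that $r$ can be reduced to $\tau r$ with $\tau\in(0.75,1)$. They obtained the same factor for the alternating direction method of multipliers (ADMM) in \cite{HMY2}. He, Xu and Yuan \cite{HXY} then introduced an indefinite linearized ALM for \eqref{problem}, called I-IDL-ALM. Their main result \cite[Theorem 4.2]{HXY} states that its iterates converge to a saddle point of the Lagrangian for every such $\tau$.

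The I-IDL-ALM is a form of the Chambolle--Pock method \cite{CP} (see Section~\ref{sec:ext}), so the theorem also follows from work on the step-size bound $4/3$ for that method. The proofs we know are of three kinds, and several of them cover more general algorithms. Those of the first kind isolate a cross term, bound it in two different ways, and combine the bounds with suitable weights. This is the route of \cite{HXY}, of Li and Yan \cite{LY}, and of Dai and Yan \cite[Section 5.3.2]{DY}. Second, Ma, Cai, Jiang and Han \cite{MCJH} reduce the question to a convergence theorem for indefinite proximal ADMM. Third, Banert, Upadhyaya and Giselsson \cite{BUG} use a Lyapunov function that contains objective values; they verify its decrease by combining four subgradient inequalities and completing three squares in turn. For equality constraints there is a short proof by a change of metric; see \cite{HMXY} and the proof of \cite[Proposition 4.2]{Jiang}. That argument needs an affine multiplier update, so it does not apply to the projected update used for \eqref{problem}.

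Our purpose is to prove the theorem of \cite{HXY} without estimating any cross term. We move the indefinite term unchanged into the Lyapunov function, together with half of the proximal weight times the squared last primal step. The decrease of this function then has a single negative term, a multiple of the squared next primal step. Nonexpansiveness of the proximity operator bounds that term, and the rest is an identity. This computation (Lemma~\ref{lem:key}) replaces Lemmas 4.2--4.5 and Theorem 4.1 of \cite{HXY}.

The contribution is this Lyapunov function and the proof of its decrease, which we have not seen elsewhere. The convergence statements are known. The general idea of comparing two consecutive subproblems and carrying a squared increment along is already in \cite{HMY1,HMY2,HXY}. The one-step inequality and the closing cluster-point argument are standard, and we prove both.

Section~\ref{sec:pre} recalls the textbook facts that we use, and Section~\ref{sec:alg} states the method. Section~\ref{sec:conv} contains the proof. Section~\ref{sec:ext} applies it to two related schemes, and Section~\ref{sec:end} concludes.

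\section{Preliminaries}\label{sec:pre}

\subsection{Proximity operators}

The only result we quote is the following; see \cite[Theorems 6.3, 6.39 and 6.42]{Beck}.

\begin{lemma}\label{lem:prox}
Let $f$ be a closed proper convex function on a Euclidean space, and let $s>0$. For every $u$, the function $f+\frac s2\|\cdot-u\|^2$ has a unique minimizer $P(u)$. We have $z=P(u)$ if and only if
\begin{equation}\label{prox}
z\in\dom f,\qquad f(z)-f(x)\le s\,(z-x)^T(u-z)\quad\forall\,x\in\dom f.
\end{equation}
Moreover, $P$ is nonexpansive: $\|P(u)-P(v)\|\le\|u-v\|$ for all $u,v$.
\end{lemma}

We apply the lemma to the projection $[\cdot]_+$, for which $f$ is the indicator function of $\R^m_+$, and to the map
\[
J(u):=\arg\min\Big\{\theta(x)+\frac s2\|x-u\|^2\ \Big|\ x\in\mathcal X\Big\},
\]
for which $f$ is the sum of $\theta$ and the indicator function of $\mathcal X$.

\subsection{Characterization of saddle points}

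Write $w=(x,\lambda)$, and set
\[
L(x,\lambda):=\theta(x)-\lambda^T(Ax-b),\qquad \Omega:=(\mathcal X\cap\dom\theta)\times\R^m_+ .
\]
Let $\Omega^*$ be the set of saddle points, that is, of points $w^*\in\Omega$ with
\begin{equation}\label{saddle}
L(x^*,\lambda)\le L(x^*,\lambda^*)\le L(x,\lambda^*)\quad\forall\,w\in\Omega .
\end{equation}
We assume throughout that $\Omega^*\ne\emptyset$. The proof in \cite{HXY} uses solvability in this same sense, and convergence to a point of $\Omega^*$ plainly requires it. By \eqref{prox}, for any $\beta,s>0$, a point $w^*$ lies in $\Omega^*$ if and only if
\begin{equation}\label{fixed}
\lambda^*=[\lambda^*-\beta(Ax^*-b)]_+\quad\text{and}\quad x^*=J\big(x^*+\tfrac1sA^T\lambda^*\big).
\end{equation}
Indeed, these equations express the left and the right inequality of \eqref{saddle}, respectively.

\section{The indefinite linearized ALM for inequality constraints}\label{sec:alg}

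\subsection{The scheme}

Starting from any $w^0\in\R^n\times\R^m$, the I-IDL-ALM of \cite{HXY} computes
\begin{subequations}\label{alg}
\begin{align}
\tl^k&=[\lambda^k-\beta(Ax^k-b)]_+,\label{alg-a}\\
x^{k+1}&=\arg\min\Big\{\theta(x)-(\tl^k)^TAx+\frac{\tau r}{2}\|x-x^k\|^2\ \Big|\ x\in\mathcal X\Big\},\label{alg-b}\\
\lambda^{k+1}&=\tl^k+\beta A(x^k-x^{k+1}).\label{alg-c}
\end{align}
\end{subequations}
The parameters $\tau$ and $r$ enter only through their product. We assume
\begin{equation}\label{cond}
\beta>0\quad\text{and}\quad s:=\tau r>\tfrac34\,\beta\rho(A^TA).
\end{equation}
This covers the range $r>\beta\rho(A^TA)$, $\tau\in(0.75,1)$ of \cite{HXY}. With this $s$, step \eqref{alg-b} reads
\begin{equation}\label{xJ}
x^{k+1}=J\big(x^k+\tfrac1sA^T\tl^k\big).
\end{equation}

\subsection{Some basic notation}

For a symmetric matrix $M$, definite or not, let $\|v\|_M^2:=v^TMv$. Following \cite{HXY}, put
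\[
H:=\begin{pmatrix}sI_n&0\\0&\frac1\beta I_m\end{pmatrix}\quad\text{and}\quad D_0:=sI_n-\beta A^TA .
\]
The matrix $H$ is positive definite, while $D_0$ may be indefinite. For $k\ge1$, define the increments
\[
p^k:=x^k-x^{k-1}\quad\text{and}\quad q^k:=\tl^k-\tl^{k-1}.
\]
They satisfy
\begin{equation}\label{two}
\tl^k-\lambda^k=q^k+\beta Ap^k\quad\text{and}\quad \|p^{k+1}\|\le\big\|p^k+\tfrac1sA^Tq^k\big\| .
\end{equation}
The equality follows from \eqref{alg-c} at index $k-1$. The inequality follows from \eqref{xJ} at indices $k$ and $k-1$, because $J$ is nonexpansive.

\section{Convergence analysis}\label{sec:conv}

\subsection{A Lyapunov function and the constant $3/4$}

We begin with the usual one-step inequality, which is \cite[Lemma 4.1]{HXY} written in terms of $L$.

\begin{lemma}\label{lem:step}
Let $\{w^k\}$ and $\{\tl^k\}$ be generated by \eqref{alg}. For all $k\ge0$ and $w\in\Omega$,
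\begin{multline}\label{step}
2\big\{L(x^{k+1},\lambda)-L(x,\tl^k)\big\}\\
\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-\|p^{k+1}\|_{D_0}^2-\frac1\beta\|\tl^k-\lambda^k\|^2 .
\end{multline}
\end{lemma}

\begin{proof}
By \eqref{alg-c}, we have $\lambda^k-\beta(Ax^k-b)-\tl^k=\lambda^k-\lambda^{k+1}-\beta(Ax^{k+1}-b)$. Hence \eqref{prox}, applied to \eqref{alg-a} and to \eqref{xJ}, gives
\begin{align}
L(x^{k+1},\lambda)-L(x^{k+1},\tl^k)&\le\tfrac1\beta(\tl^k-\lambda)^T(\lambda^k-\lambda^{k+1}),\label{dual}\\
L(x^{k+1},\tl^k)-L(x,\tl^k)&\le s\,(x^{k+1}-x)^T(x^k-x^{k+1}).\label{primal}
\end{align}
The inner products expand as
\begin{align*}
2(\tl^k-\lambda)^T(\lambda^k-\lambda^{k+1})&=\|\lambda^k-\lambda\|^2-\|\lambda^{k+1}-\lambda\|^2-\|\tl^k-\lambda^k\|^2+\|\tl^k-\lambda^{k+1}\|^2,\\
2(x^{k+1}-x)^T(x^k-x^{k+1})&=\|x^k-x\|^2-\|x^{k+1}-x\|^2-\|p^{k+1}\|^2 .
\end{align*}
Add \eqref{dual} and \eqref{primal}, and use $\tl^k-\lambda^{k+1}=\beta Ap^{k+1}$.
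\end{proof}

We absorb the indefinite term of \eqref{step} into the Lyapunov function
\begin{equation}\label{V}
V_k(w):=\|w^k-w\|_H^2+\|p^k\|_{D_0}^2+\frac s2\|p^k\|^2,\qquad k\ge1 .
\end{equation}
Under \eqref{cond}, the matrix $D_0+\frac s2I_n=\frac{3s}2I_n-\beta A^TA$ is positive definite, so
\begin{equation}\label{lower}
V_k(w)\ge\|w^k-w\|_H^2 .
\end{equation}

\begin{lemma}\label{lem:key}
Assume \eqref{cond}, so that $\kappa:=\frac1\beta-\frac3{4s}\rho(A^TA)>0$. For all $k\ge1$ and $w\in\Omega$,
\begin{equation}\label{key}
V_k(w)-V_{k+1}(w)\ge2\big\{L(x^{k+1},\lambda)-L(x,\tl^k)\big\}+s\big\|p^k+\tfrac1{2s}A^Tq^k\big\|^2+\kappa\|q^k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p^k$ and $q=q^k$. Using first \eqref{step} and then \eqref{two}, we get
\begin{align*}
&V_k(w)-V_{k+1}(w)-2\big\{L(x^{k+1},\lambda)-L(x,\tl^k)\big\}\\
&\qquad\ge\frac1\beta\|\tl^k-\lambda^k\|^2+\|p\|_{D_0}^2+\frac s2\|p\|^2-\frac s2\|p^{k+1}\|^2\\
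&\qquad\ge\frac1\beta\|q+\beta Ap\|^2-\beta\|Ap\|^2+\frac{3s}2\|p\|^2-\frac s2\big\|p+\tfrac1sA^Tq\big\|^2\\
&\qquad=s\|p\|^2+q^TAp+\frac1\beta\|q\|^2-\frac1{2s}\|A^Tq\|^2\\
&\qquad=s\big\|p+\tfrac1{2s}A^Tq\big\|^2+\frac1\beta\|q\|^2-\frac3{4s}\|A^Tq\|^2 .
\end{align*}
Since $\|A^Tq\|^2\le\rho(A^TA)\|q\|^2$, this gives \eqref{key}.
\end{proof}

\subsection{Global convergence}

\begin{theorem}[He, Xu and Yuan \cite{HXY}]\label{thm}
Suppose that $\Omega^*\neq\emptyset$ and that \eqref{cond} holds, as it does when $\beta>0$, $r>\beta\rho(A^TA)$ and $\tau\in(0.75,1)$. Then, from any starting point, the sequence $\{w^k\}$ generated by \eqref{alg} converges to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
Let $w^*\in\Omega^*$. Since $(x^{k+1},\tl^k)\in\Omega$, \eqref{saddle} gives $L(x^{k+1},\lambda^*)\ge L(x^*,\tl^k)$. By \eqref{key} and \eqref{lower}, the sequence $\{V_k(w^*)\}$ is therefore nonincreasing and nonnegative, and $\{w^k\}$ is bounded. The differences $V_k(w^*)-V_{k+1}(w^*)$ tend to zero, so \eqref{key} gives $q^k\to0$ and then $p^k\to0$. By \eqref{two}, also $\tl^k-\lambda^k\to0$.

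Choose a convergent subsequence $w^{k_j}\to w^\infty$. Then $\tl^{k_j}\to\lambda^\infty$ and $x^{k_j+1}\to x^\infty$. As $[\cdot]_+$ and $J$ are continuous, passing to the limit in \eqref{alg-a} and \eqref{xJ} shows that $w^\infty$ satisfies \eqref{fixed}. Thus $w^\infty\in\Omega^*$, and so $\{V_k(w^\infty)\}$ is nonincreasing. By \eqref{V}, $V_{k_j}(w^\infty)\to0$. Hence $V_k(w^\infty)\to0$, and \eqref{lower} gives $w^k\to w^\infty$.
\end{proof}

\begin{remark}
The $\mathcal O(1/N)$ rate announced in \cite[Remark 1]{HXY} also follows from \eqref{key}. Let $(\bar x^N,\bar\lambda^N):=\frac1N\sum_{k=1}^N(x^{k+1},\tl^k)$. Sum \eqref{key} over $k=1,\dots,N$ and use $V_{N+1}(w)\ge0$. Since $L$ is convex in $x$ and affine in $\lambda$, we obtain
\[
L(\bar x^N,\lambda)-L(x,\bar\lambda^N)\le\frac{V_1(w)}{2N}\quad\forall\,w\in\Omega .
\]
\end{remark}

\begin{remark}
The computation explains the constant. If the weight $s/2$ in \eqref{V} is replaced by $cs$ with $c\ge0$, the last line of the display in the proof of Lemma~\ref{lem:key} becomes
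\[
s\big\|p+\tfrac{1-c}{s}A^Tq\big\|^2+\frac1\beta\|q\|^2-\frac{1-c+c^2}{s}\|A^Tq\|^2 .
\]
The choice $c=0$ gives the classical condition $s>\beta\rho(A^TA)$. The minimum of $1-c+c^2$ is $3/4$, attained at $c=1/2$.

The constant is known to be sharp in related settings \cite{HMY1,BUG}, and the usual scalar example adapts to \eqref{problem}. Take $\min\{x\mid x\ge0\}$ with $\mathcal X=\R$, $\beta=4$ and $s=3$. For $0<|t|\le1/6$, one iteration sends $(t,1-2t)$ to $(-t,1+2t)$, with $\tl=1-6t$. The iterates therefore cycle.
\end{remark}

\section{Extension}\label{sec:ext}

The proof uses nothing specific to the orthant. Let $g$ be a closed proper convex function on $\R^m$. Subtract $g(\lambda)$ from $L$, replace $\R^m_+$ by $\dom g$, and replace $[\cdot]_+$ by
\[
P_g(u):=\arg\min_\lambda\Big\{g(\lambda)+\frac1{2\beta}\|\lambda-u\|^2\Big\}.
\]
The projection entered only through its continuity and through \eqref{fixed} and \eqref{dual}. All three remain valid by Lemma~\ref{lem:prox}, so Theorem~\ref{thm} holds with the same proof, and $\tl^k\to\lambda^\infty$. Eliminating $\lambda^k$ turns the scheme into
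\[
x^{k+1}=J\big(x^k+\tfrac1sA^T\tl^k\big),\qquad
\tl^{k+1}=P_g\big(\tl^k-\beta(A(2x^{k+1}-x^k)-b)\big).
\]
This is the Chambolle--Pock method with step sizes $1/s$ and $\beta$. Conversely, every sequence of that method arises in this way from index $1$ on, if $\lambda^{k+1}$ is defined by \eqref{alg-c}. We recover its convergence under $(\beta/s)\|A\|^2<4/3$ whenever a saddle point exists \cite{LY,MCJH,BUG}.

The proximal term in \eqref{alg-b} may also be replaced by $\frac12\|x-x^k\|_S^2$ for any symmetric $S\succ\frac34\beta A^TA$; compare \cite{MCJH}. In the variable $S^{1/2}x$, the resulting scheme is \eqref{alg} with $s=1$ and constraint matrix $AS^{-1/2}$. Condition \eqref{cond} holds for these data, so Theorem~\ref{thm} applies. This covers the variant in \cite[Section 6]{HXY}, where $A$ has full column rank and $S=(\tau+\delta)\beta A^TA$ with $\tau>3/4$ and $\delta>0$.

\section{Conclusions}\label{sec:end}

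Convergence of the indefinite linearized ALM needs only one ingredient beyond the classical positive definite analysis, namely the bound $\|p^{k+1}\|\le\|p^k+\frac1sA^Tq^k\|$ supplied by nonexpansiveness. Adding its square, with weight $s/2$, to the usual one-step inequality gives the sharp constant $3/4$, the convergence of the iterates and the ergodic rate.

\begin{thebibliography}{99}
\small

\bibitem{BUG}
{\sc S.~Banert, M.~Upadhyaya, and P.~Giselsson}, The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, 2023.

\bibitem{Beck}
{\sc A.~Beck}, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

\bibitem{CP}
{\sc A.~Chambolle and T.~Pock}, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

\bibitem{DY}
{\sc S.~Dai and M.~Yan}, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, arXiv:2606.21482, 2026.

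\bibitem{HMXY}
{\sc B.~He, F.~Ma, S.~Xu, and X.~Yuan}, A generalized primal-dual algorithm with improved convergence condition for saddle point problems, SIAM J. Imaging Sci., 15 (2022), pp.~1157--1183.

\bibitem{HMY1}
{\sc B.~He, F.~Ma, and X.~Yuan}, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal., 40 (2020), pp.~1188--1216.

\bibitem{HMY2}
{\sc B.~He, F.~Ma, and X.~Yuan}, Optimally linearizing the alternating direction method of multipliers for convex programming, Comput. Optim. Appl., 75 (2020), pp.~361--388.

\bibitem{HXY}
{\sc B.~He, S.~Xu, and J.~Yuan}, Indefinite linearized augmented Lagrangian method for convex programming with linear inequality constraints, arXiv:2105.02425, 2021.

\bibitem{Hestenes}
{\sc M.~R. Hestenes}, Multiplier and gradient methods, J. Optim. Theory Appl., 4 (1969), pp.~303--320.

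\bibitem{Jiang}
{\sc X.~Jiang}, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035, 2026.

\bibitem{LY}
{\sc Y.~Li and M.~Yan}, On the improved conditions for some primal-dual algorithms, arXiv:2201.00139, 2022.

\bibitem{MCJH}
{\sc Y.~Ma, X.~Cai, B.~Jiang, and D.~Han}, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984, 2023.

\bibitem{Powell}
{\sc M.~J.~D. Powell}, A method for nonlinear constraints in minimization problems, in Optimization, R.~Fletcher, ed., Academic Press, New York, 1969, pp.~283--298.

\end{thebibliography}

\end{document}
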